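\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{rem}{\par\medskip\noindent{\bf Remark:}\ }{ (End of Remark.)\par\medskip}
\newenvironment{pf}{\par\noindent{\bf Proof :}\ }{\qed\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}_\nu}
\newcommand{\A}{\mathcal{A}_\nu}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Information losing variations]{Information losing variations of the action of a Brownian motion with drift}
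\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lassalle's average preserving least action principle differentiates the action only along variations which preserve the filtration. We determine when this restriction can be dropped, for the kinetic action of any law $\nu$ of a Brownian motion with a square integrable, possibly path dependent, drift. Over adapted variations with fixed endpoints and norm at most $r$, the supremum of the action lost through the shrinkage of the filtration equals the feedback capacity $C_\nu(r)$, at power $r^2$, of an additive channel with noise $\nu$. The action is differentiable along every adapted variation of finite energy with fixed endpoints if and only if $C_\nu(r)=O(r)$. This holds when the drift is $1/2$-H\"older in the path, and the exponent is optimal even among solutions of the Euler-Lagrange condition. At solutions whose drift is only bounded and uniformly continuous, the action can have an arbitrarily steep cusp along one bounded average preserving variation.
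\end{abstract}

\maketitle

\section{Introduction}

Least action principles for laws of semi-martingales supply first order conditions for the \textsc{Schr\"odinger} problem and for semi-martingale transport problems (see \cite{CL}, \cite{Fo}). In \cite{La}, \textsc{R. Lassalle} obtains such a principle for variations which fix the endpoints and the mean path. As in \cite{CL}, the variations are required to preserve the filtration. They form a dense subspace of the adapted ones, and the differential is extended to the latter by continuity. We ask whether the extended differential is still a derivative of the action. We give a necessary and sufficient condition for laws with unit dispersion and finite action, a class which contains the three examples of \cite{La}.

More precisely, let $\nu$ be a probability on $W=C([0,1],\R^d)$ under which the canonical process has the form
\begin{equation}\label{law}
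X_t=X_0+B_t+b_t,\quad b_t=\int_0^tv_s\,ds,\qquad \phi(\nu)=\frac12\E_\nu\int_0^1|v_t|^2dt<\infty,
\end{equation}
where $B$ is a Brownian motion in the filtration of $X$. Let $\T$ be the \textsc{Hilbert} space of adapted absolutely continuous processes $h$ with $h_0=h_1=0$ and $\|h\|^2=\E_\nu\int_0^1|\dot h_t|^2dt<\infty$. Let $\A$ be the subspace where $\E_\nu h=0$. For the kinetic action $\phi$, the differential of \cite{La} is $h\mapsto\langle b,h\rangle$. By Theorem 5.1 of \cite{La}, it vanishes on $\A$ exactly when $v$ is the sum of a martingale and a deterministic process. We call $\nu$ \textit{critical} when this \textsc{Euler-Lagrange} condition holds. For a general $h\in\T$, the law $\nu^{\eps h}$ of $X+\eps h$ satisfies
\begin{equation}\label{expansion}
\phi(\nu^{\eps h})=\phi(\nu)+\eps\langle b,h\rangle+\frac{\eps^2}{2}\|h\|^2-D_\nu(\eps h),
\end{equation}
where the \textit{loss} $D_\nu\geq0$ is a filtering error. It vanishes on the variation processes of \cite{La}.

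That the loss can be positive is known from \textsc{B. Tsirelson}'s equation (\cite{Ts}, see also \cite{YY}), and this is the reason given in \cite{CL}, \cite{La} for restricting the variations. \textsc{A.S. \"Ust\"unel} \cite{Us} proved, for \textsc{Girsanov} shifts of the \textsc{Wiener} measure, that it vanishes exactly when the shift is invertible; see \cite{La12} for extensions. Filtering errors were related to mutual information in \cite{Du}, \cite{KZZ}, and to directed information in \cite{WKP}. None of this decides whether $D_\nu(\eps h)=o(\eps)$. We know of no earlier criterion for that, nor of an example where it fails.

Our first result is the identity
\begin{equation}\label{main}
\sup\{D_\nu(h):h\in\A,\ \|h\|\leq r\}=C_\nu(r),
\end{equation}
valid for every law (\ref{law}). Here $C_\nu(r)$ is the supremum of the information which can be sent, with feedback, through the additive noise $\nu$ by inputs of power at most $r^2$ vanishing at both ends. The right side involves a message independent of the noise, whereas on the left $h$ is a function of the noise alone. The identity gives the exact lower bound of the action over a ball of variations of a critical law. We then prove that $\eps\mapsto\phi(\nu^{\eps h})$ is differentiable at $0$ for all $h\in\T$ if and only if
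$$C_\nu(r)=O(r)\quad\text{as }r\downarrow0.$$
Otherwise the lower right derivative is $-\infty$ in some average preserving direction. Capacities at low power have been studied for memoryless channels in \cite{IK}, \cite{Pr}.

The criterion holds when the drift is $1/2$-\textsc{H\"older} in the path. For each $\beta<1/2$ it fails at a critical law with a bounded $\beta$-\textsc{H\"older} drift. Moreover, for any $\psi(\eps)\to0$, we construct a critical law with a bounded uniformly continuous drift, and $h\in\A$ with bounded derivative, such that $\phi(\nu^{\eps h})\leq\phi(\nu)-\psi(\eps)$ for all small $\eps\neq0$. The same law is a strict minimum along every nonzero average preserving variation process of \cite{La}.

The paper is organized as follows. Section~\ref{S2} fixes the notation, and Section~\ref{S3} collects facts on filtering and entropy. In Section~\ref{S4} we define the capacity, and we show that an adapted variation can produce a message and hide it. Section~\ref{S5} contains the main results, the identity (\ref{main}) (Theorem~\ref{capacity}) and the criterion (Theorem~\ref{criterion}). Section~\ref{S6} expresses the criterion through the drift when the latter is bounded, constructs the critical laws above (Theorem~\ref{cusp}), and ends with a \textsc{Markov} example.

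\section{Notation}\label{S2}

The space $W$ carries the uniform norm $\|\cdot\|_W$. We set $\cB_t=\sigma(X_s,s\leq t)$, and $Y^s$ denotes a process $Y$ stopped at $s$. The \textsc{Cameron-Martin} space is $H$, with $|k|_H^2=\int_0^1|\dot k_t|^2dt$, and $H_{0,0}=\{k\in H:k_1=0\}$.

Until Section~\ref{S6} we fix a law $\nu$ as in (\ref{law}). On $(W,\nu)$, adapted refers to the usual augmentation of $(\cB_t)$, and drifts of laws are taken $(\cB_t)$-predictable. The norm and the product of $L^2(\nu;H)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\nu_0$ for the law of $X_0$, and $\mu$ for the \textsc{Wiener} measure with initial law $\nu_0$.

Relative entropy is denoted by $\cH$, and mutual information by $I$. We write $I_A$ for mutual information computed under the probability conditioned on an event $A$. Both $\cH$ and $I$ are lower semicontinuous for weak convergence.

\section{Recall on filtering errors and on entropy}\label{S3}

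\subsection{The filtering error}

By an \textsc{It\^o} process we mean a process $Y=Y_0+B+\int_0^\cdot u_t\,dt$ on a complete stochastic basis $(\Omega,(\cF_t),P)$, where $B$ is an $(\cF_t)$-Brownian motion, $Y_0$ has law $\nu_0$, and $u$ is progressive with $\E\int_0^1|u_t|^2dt<\infty$. Let $\hat u$ be the orthogonal projection of $u$ on the processes predictable for the filtration of $Y$. The following facts are classical (see \cite{Fo} and Chapter 7 of \cite{LS}). The law $\eta$ of $Y$ is of the form (\ref{law}), its drift evaluated at $Y$ is $\hat u$, it is absolutely continuous with respect to $\mu$, and
\begin{equation}\label{density}
\log\frac{d\eta}{d\mu}(Y)=\int_0^1\hat u_t\cdot dY_t-\frac12\int_0^1|\hat u_t|^2dt,\qquad \cH(\eta|\mu)=\phi(\eta).
\end{equation}
We also use their conditional form. Let $s<s'$, and let $U$ be $\cF_s$-measurable with values in a Polish space. Denote by $\cH_{s,s'}(Y|U)$ the mean entropy of the conditional law of $(Y_t-Y_s)_{s\leq t\leq s'}$ given $U$, relative to the law of Brownian increments. Then
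\begin{equation}\label{conditional}
\cH_{s,s'}(Y|U)\leq\frac12\E\int_s^{s'}|u_t|^2dt,\qquad
\cH_{s,s'}(Y|Y^s)=\frac12\E\int_s^{s'}|\hat u_t|^2dt.
\end{equation}

We set
\begin{equation}\label{loss}
D[Y]=\frac12\E\int_0^1|u_t-\hat u_t|^2dt=\frac12\E\int_0^1|u_t|^2dt-\phi(\eta),
\end{equation}
and $D_\nu(h)=D[X+h]$ for $h\in\T$. This gives (\ref{expansion}). Since a deterministic translation does not change the filtration,
\begin{equation}\label{centering}
h-\E_\nu h\in\A,\qquad \|h-\E_\nu h\|\leq\|h\|,\qquad D_\nu(h-\E_\nu h)=D_\nu(h).
\end{equation}
The next inequality is a variant of the formulas of \cite{Du}, \cite{KZZ}.

\begin{lemma}\label{duncan}
Let $Y$ be an \textsc{It\^o} process, let $\xi$ be $\cF_s$-measurable with finitely many values, and let $A\in\cF_s$ with $P(A)>0$. Then $P(A)\,I_A(\xi;Y|Y^s)\leq D[Y]$.
\end{lemma}
\begin{pf}
Put $\xi'=(\xi,1_A)$. By the chain rule and (\ref{conditional}),
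\begin{align*}
P(A)I_A(\xi;Y|Y^s)\leq I(\xi';Y|Y^s)&=\cH_{s,1}(Y|\xi',Y^s)-\cH_{s,1}(Y|Y^s)\\
&\leq\frac12\E\int_s^1(|u_t|^2-|\hat u_t|^2)dt,
\end{align*}
which is at most $D[Y]$.
\end{pf}

\subsection{Convergence in total variation}

\begin{lemma}\label{fannes}
If $\xi$ takes its values in a fixed finite set, then $I(\xi;Z)$ and $I(\xi;Z|Z')$ are uniformly continuous functions of the joint law for the total variation distance.
\end{lemma}
\begin{pf}
Both are differences of conditional \textsc{Shannon} entropies of $\xi$, which takes $N$ values, say. Couple two joint laws at distance $t$ so that they differ on an event of probability $t$. Conditioning on the indicator of this event shows that such an entropy changes by at most $t\log N-t\log t-(1-t)\log(1-t)$.
\end{pf}

\begin{lemma}\label{convergence}
\begin{enumerate}[(i)]
\item If $e_n\to0$ in $\T$, then $D_\nu(e_n)\to0$ and $\nu^{e_n}\to\nu$ in total variation. Moreover $\|F(X+e_n)-F\|\to0$ for every bounded \textsc{Borel} map $F:W\to H$.
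\item Let $Y^n$ and $Y$ be \textsc{It\^o} processes, possibly on different bases, with laws $\eta_n$ and $\eta$. If $\eta_n\to\eta$ in total variation and the variables $\int_0^1|u^n_t|^2dt$ are uniformly integrable, then $\phi(\eta_n)\to\phi(\eta)$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) The laws $\nu_n=\nu^{e_n}$ converge weakly to $\nu$, and $\phi(\nu_n)\leq\frac12\|b+e_n\|^2\to\phi(\nu)$. By lower semicontinuity $\phi(\nu_n)\to\phi(\nu)$, so that $D_\nu(e_n)\to0$. With $\bar\nu_n=(\nu_n+\nu)/2$, lower semicontinuity also gives
$$\cH(\nu_n|\bar\nu_n)+\cH(\nu|\bar\nu_n)=\cH(\nu_n|\mu)+\cH(\nu|\mu)-2\cH(\bar\nu_n|\mu)\to0.$$
\textsc{Pinsker}'s inequality yields the convergence in total variation. Consequently $\limsup_n\|F(X+e_n)-F\|\leq2\|F-G\|$ for every bounded continuous $G$, and such maps are dense in $L^2(\nu;H)$.

(ii) Let $\rho_n=d\eta_n/d\mu$. By (\ref{density}),
$$\log\rho_n(Y^n)\leq\int_0^1\hat u^n_t\cdot dB^n_t+\frac12\int_0^1|u_t^n|^2dt.$$
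The stochastic integrals are bounded in $L^2$, so the right side is uniformly integrable. Hence $\sup_n\int_{\{\rho_n>R\}}\rho_n\log\rho_n\,d\mu\to0$ as $R\to\infty$. Since $\rho_n\to d\eta/d\mu$ in $\mu$-probability, the entropies converge.
\end{pf}

\section{Codes and hidden messages}\label{S4}

\subsection{Simple variations and capacity}

\begin{definition}
A map $k:W\to H_{0,0}$ is a \textit{simple variation} if it takes finitely many values and if, for some delay $\delta>0$, $k_t=0$ for $t\leq\delta$ and $k_t$ is $\cB_{t-\delta}$-measurable for $t\geq\delta$.
\end{definition}

Solving on successive intervals of length $\delta$ shows that $\omega\mapsto\omega+k(\omega)$ is then a bijection of $W$ with an adapted inverse. In particular $D_\nu(k)=0$.

For $s<1$ and $k\in H$, let $R_sk\in H_{0,0}$ be equal to $k$ on $[0,s]$ and affine on $[s,1]$. The operator $R_s$ is bounded. On $H_{0,0}$, with $R_1$ the identity, these operators form a strongly continuous increasing family of orthogonal projections. For $K>0$ and $k\in H_{0,0}$, set
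$$\Pi_Kk=R_Tk,\qquad T=\sup\{s\leq1:|R_sk|_H\leq K\}.$$
Then $|\Pi_Kk|_H=\min(K,|k|_H)$, and $\Pi_Kk=k$ when $|k|_H\leq K$. The restriction of $\Pi_Kk$ to $[0,t]$ depends only on that of $k$. Thus $\Pi_K$ preserves both $\T$ and the set of simple variations.

Simple variations are dense in $\T$. Indeed, any $h\in\T$ is a limit of primitives $g^n$ of delayed step processes with finitely many values. The $R_sg^n$ are simple and converge to $R_sh$, which tends to $h$ as $s\uparrow1$. If $|h|_H\leq K$, applying $\Pi_{K+1}$ gives simple approximations bounded by $K+1$.

\begin{definition}
A \textit{code} $\cc$ is a finite family $(k^m)$ of simple variations, with a probability vector $(p_m)$. Its \textit{output} is $Y=X+k^\zeta(X)$, where $X$ has law $\nu$ and the \textit{message} $\zeta$ is independent of $X$ with law $(p_m)$. We set
$$\|\cc\|^2=\sum_mp_m\|k^m\|^2,\qquad I(\cc)=I(\zeta;Y),\qquad C_\nu(r)=\sup_{\|\cc\|\leq r}I(\cc).$$
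\end{definition}

The input $k^\zeta$ is a function of the message and of the past output, so $C_\nu$ is an information capacity with feedback; no coding theorem will be needed. The output is an \textsc{It\^o} process for the filtration enlarged by $\zeta$. Since $\phi(\nu^{k^m})=\frac12\|b+k^m\|^2$, we have
\begin{equation}\label{codeloss}
I(\cc)=\sum_mp_m\cH(\nu^{k^m}|\mu)-\cH\Big(\sum_mp_m\nu^{k^m}\Big|\mu\Big)=D[Y].
\end{equation}
In particular $C_\nu$ is finite. Using a code with probability $\lambda^2\in(0,1)$, and sending $0$ otherwise, shows that $\lambda^2C_\nu(r)\leq C_\nu(\lambda r)\leq C_\nu(r)$. Hence $C_\nu$ is continuous on $(0,\infty)$.

\subsection{Hiding a message}

An adapted variation can draw an almost independent message from a short initial piece of the path, as in the approximation of causal couplings (see \cite{BL}). Here it must also erase the message from that piece. We use \textsc{Tsirelson}'s drift \cite{Ts} with a multiplier. The variation estimate of \textsc{Lasota} and \textsc{Yorke} \cite{LY} then allows one drift to work for a whole range of amplitudes.

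Let $0<s\leq1/4$, and let $M>0$ be $\cB_{s/2}$-measurable. For integers $n\leq0$, set
$$t_n=\frac s2(1+2^n),\qquad\Delta_n\omega=\frac{(\omega(t_n)-\omega(t_{n-1}))\cdot e_1}{t_n-t_{n-1}},\qquad\theta_n=\{M\Delta_nX\},$$
where $e_1$ is the first basis vector and $\{\cdot\}$ is the fractional part. Define an absolutely continuous process $g$ on $[0,s]$ by
\begin{equation}\label{tsirelson}
g=0\ \text{ on }[0,s/2],\qquad\dot g=\theta_{n-1}e_1\ \text{ on }(t_{n-1},t_n].
\end{equation}

\begin{lemma}\label{hiding}
Let $\eps\in\R$ and $Y=X+\eps g$. Let $Q$ be a probability on $W$ under which $Y-Y_0$ is a $(\cB_t)$-Brownian motion on $[0,s]$. On $\{|\eps|M\geq6\}$, the conditional law of $\theta_0$ given $Y^s$ has a density on $[0,1)$ which differs from $1$ by at most $3/(|\eps|M)$.
\end{lemma}
\begin{pf}
With $\lambda=\eps M$, we have $\theta_n=\{M\Delta_nY-\lambda\theta_{n-1}\}$. Call a probability density $f$ on $[0,1)$ \textit{flat} if its variation on $[0,1)$ is at most $1/2$. As $\inf f\leq1$, its extension by zero has variation at most $3$ on $\R$. The image of $f$ by $\theta\mapsto\{y-\lambda\theta\}$ has density
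$$z\mapsto|\lambda|^{-1}\sum_{j\in\mathbb Z}f\big((y-z-j)/\lambda\big).$$
The arguments in the different terms run over disjoint intervals. This density therefore has variation at most $3/|\lambda|$, and it is flat when $|\lambda|\geq6$.

Given $\cB_{t_{n-1}}$, the variable $\theta_n$ is the fractional part of a Gaussian variable with standard deviation $\sigma_n=M(t_n-t_{n-1})^{-1/2}$, so its density has variation at most $1/\sigma_n$. The same bound follows given $\cB_{s/2}$. By independence of the increments, it also holds given
$$\mathcal Y_n=\cB_{s/2}\vee\sigma(Y_t-Y_{t_n},\ t_n\leq t\leq s).$$
For $n\leq-1$, $\theta_0$ is the image of $\theta_n$ by $|n|$ maps of the above form, with $\mathcal Y_n$-measurable parameters. Thus, for a \textsc{Borel} set $\Gamma\subset[0,1)$ of measure $|\Gamma|$,
$$\big|Q(\theta_0\in\Gamma|\mathcal Y_n)-|\Gamma|\big|\leq3|\Gamma|/|\lambda|\quad\text{on }\{\sigma_n\geq2,\ |\lambda|\geq6\}.$$
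As $n\to-\infty$, we have $\sigma_n\to\infty$. Moreover $\mathcal Y_n$ increases to $\sigma(Y^s)$, because $Y$ is continuous and equal to $X$ on $[0,s/2]$. Martingale convergence ends the proof.
\end{pf}

\begin{proposition}\label{simulation}
Let $\cc$ be a code, $\tau\in(0,1]$ and $\gamma>0$. For all small $s>0$, there exist $E\in\cB_{s/2}$ with $\nu(E)=\tau$, a $\cB_s$-measurable $\xi$ with finitely many values, and $\ell\in\T$ vanishing on $[0,s/2]$, such that, under $\nu$ and with $Y=X+\ell$,
$$\E_\nu\big[|\ell|_H^2\,\big|\,E\big]\leq\|\cc\|^2+\gamma,\qquad I_E(\xi;Y|Y^s)\geq I(\cc)-\gamma.$$
\end{proposition}
\begin{pf}
Take $s\leq1/6$ smaller than the delays of the $k^m$, and $M=1/s$ in (\ref{tsirelson}). Since $\nu\ll\mu$, there is $E\in\sigma(X_{s/2}-X_0)$ with $\nu(E)=\tau$. Divide $[0,1)$ into intervals of lengths $p_m$, let $\xi$ be the index of the one containing $\theta_0$, and set
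$$\ell=R_sg+k^\xi.$$
This process is adapted, it equals $g$ on $[0,s]$, and $|R_sg|_H^2\leq2s$.

Let $Q_s=\exp(-\int_0^s\dot g\cdot dX-\frac12\int_0^s|\dot g|^2dt)\,\mu$. By \textsc{Girsanov}'s theorem, Lemma~\ref{hiding} applies with $\eps=1$ and gives $|Q_s(\xi=m|Y^s)-p_m|\leq3s$. The event $E$ belongs to $\sigma(Y^s)$, and it is independent of $X_0$ under $Q_s$. By \textsc{Pinsker}'s inequality, the restrictions of $Q_s$, $\mu$ and $\nu$ to $\cB_s$ are at distance $o(1)$ in total variation as $s\to0$. Under $\nu(\cdot|E)$, the law of $(\xi,Y^s)$ is therefore at distance $o(1)$ from a product measure, and that of $(\xi,X_0)$ tends to $(p_m)\otimes\nu_0$ in total variation. Lemma~\ref{fannes} gives $I_E(\xi;Y^s)\to0$.

Let $F$ be bounded and \textsc{Borel}. By \textsc{Blumenthal}'s law and $\nu\ll\mu$, $\E_\nu[F(m,X)|\cB_s]$ tends to $\E_\nu[F(m,X)|X_0]$ in $L^1(\nu)$. As $E$ and $\xi$ are $\cB_s$-measurable, we obtain
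$$\E_\nu[F(\xi,X)|E]\to\sum_mp_m\E_\nu F(m,X).$$
Hence $\E_\nu[|\ell|_H^2|E]\to\|\cc\|^2$, and under $\nu(\cdot|E)$ the pair $(\xi,Y)$ converges in law to the message and output of $\cc$. By lower semicontinuity, $\liminf I_E(\xi;Y)\geq I(\cc)$. Finally, $I_E(\xi;Y|Y^s)=I_E(\xi;Y)-I_E(\xi;Y^s)$.
\end{pf}

\section{Least action principle along all adapted variations}\label{S5}

\begin{theorem}\label{capacity}
For every law $\nu$ of the form (\ref{law}) and every $r>0$,
$$\sup_{h\in\T,\ \|h\|\leq r}D_\nu(h)=\sup_{h\in\A,\ \|h\|\leq r}D_\nu(h)=C_\nu(r).$$
\end{theorem}
\begin{pf}
The two suprema coincide by (\ref{centering}). By Proposition~\ref{simulation} with $\tau=1$ and Lemma~\ref{duncan}, they are at least $I(\cc)$ whenever $\|\cc\|<r$. By continuity of $C_\nu$, they are at least $C_\nu(r)$.

It remains to prove $D_\nu(h)\leq C_\nu(\|h\|)$ for $h\neq0$. As $K\to\infty$, $\Pi_Kh\to h$ in $\T$ and $\nu(\Pi_Kh\neq h)\to0$. Lemma~\ref{convergence}(ii) and (\ref{loss}) give $D_\nu(\Pi_Kh)\to D_\nu(h)$. We may thus assume $|h|_H\leq K$.

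Choose simple variations $k^n\to h$ with $|k^n|_H\leq K+1$. Set $Z^n=X+h-k^n$, and let $\nu_n$ and $\pi_n$ be the laws of $Z^n$ and $(Z^n,k^n)$. In the decomposition $X+h=Z^n+k^n$, we shall treat $Z^n$ as the noise and $k^n$ as the input.

\textit{Step 1: a causal kernel.} Fix $n$, and let $\Lambda$ be the finite range of $k^n$. Choose an integer $L\geq2$ such that $2/L$ is at most the delay of $k^n$, and put $s_i=i/L$. For $0\leq i<L$, let $\kappa_i$ be the restriction of $k^n$ to $[0,s_{i+2}\wedge1]$. It is $\cB_{s_i}$-measurable, with $\kappa_0=0$ and $\kappa_{L-1}=k^n$. For $i\geq1$, let $q_i$ be the conditional law of $\kappa_i$ given $\kappa_{i-1}$ and $(Z^n)^{s_i}$. We take a version which is always carried by those restrictions of elements of $\Lambda$ which extend $\kappa_{i-1}$. Sampling successively from the $q_i$ along a path $z$ defines a kernel $q$ from $W$ to $\Lambda$.

Disintegrate $\pi_n$ and $\mu\otimes q$ in chronological order: the initial point, the path on $[s_0,s_1]$, then $\kappa_1$, the path on $[s_1,s_2]$, and so on. The initial laws agree, and so do the conditional laws of the $\kappa_i$. Under $\mu\otimes q$, each new piece of path has Brownian increments given the past. The chain rule and (\ref{conditional}) therefore give
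$$\cH(\pi_n|\mu\otimes q)=\sum_{i=0}^{L-1}\cH_{s_i,s_{i+1}}\big(Z^n\,\big|\,\kappa_i,(Z^n)^{s_i}\big)\leq\frac12\|b+h-k^n\|^2.$$
The left side also equals $\phi(\nu_n)+\cH(\pi_n|\nu_n\otimes q)$. Hence
$$\cH(\pi_n|\nu_n\otimes q)\leq D_\nu(h-k^n).$$
By Lemma~\ref{convergence}(i), the right side tends to $0$ and $\nu_n\to\nu$ in total variation. The total variation distance between $\pi_n$ and $\nu\otimes q$ thus tends to $0$ (the kernel $q$ depends on $n$).

\textit{Step 2: a code.} Sample from the $q_i$ through their quantile functions, using independent variables which are uniform on $\{1/N,2/N,\dots,1\}$. Take the vector of these variables as the message. For each of its values, the result is a simple variation with range in $\Lambda$ and delay $1/L$. This defines a code $\cc_n$. The joint law $\tilde\pi_n$ of its noise and input is within $L\,\#\Lambda/N$ of $\nu\otimes q$. Taking $N\geq nL\,\#\Lambda$, the distance between $\tilde\pi_n$ and $\pi_n$ tends to $0$.

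\textit{Step 3: the limit.} The inputs are bounded by $K+1$, so $\|\cc_n\|\to\|h\|$. The image of $\pi_n$ by $(z,k)\mapsto z+k$ is $\nu^h$, so the output laws $\eta_n$ tend to $\nu^h$ in total variation. The energy of their drifts in the enlarged filtration is at most $2|b|_H^2+2(K+1)^2$. Lemma~\ref{convergence}(ii) gives $\phi(\eta_n)\to\phi(\nu^h)$. Next,
$$\int\langle F(z),k\rangle_H\,\tilde\pi_n(dz,dk)\to\langle F,h\rangle$$
for bounded continuous $F:W\to H$, since this is true for $\pi_n$. It extends to $F=b$ by density, because the first marginal of $\tilde\pi_n$ is $\nu$. By (\ref{codeloss}),
$$I(\cc_n)=\frac12\int|b(z)+k|_H^2\,d\tilde\pi_n-\phi(\eta_n)\to\frac12\|b+h\|^2-\phi(\nu^h)=D_\nu(h).$$
The continuity of $C_\nu$ gives the result.
\end{pf}

At a critical law, (\ref{expansion}) reads $\phi(\nu^h)-\phi(\nu)=\frac12\|h\|^2-D_\nu(h)$ on $\A$. We thus obtain the optimal lower bound for the action.

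\begin{corollary}
If a law $\nu$ of the form (\ref{law}) is critical, then for every $r>0$,
$$\inf_{h\in\A,\ \|h\|\leq r}\phi(\nu^h)=\phi(\nu)-\sup_{0\leq t\leq r}\Big(C_\nu(t)-\frac{t^2}{2}\Big).$$
\end{corollary}

We turn to fixed directions. A uniform bound of order $r^\alpha$ improves to $o(|\eps|^\alpha)$ along each of them. Conversely, the failure of the uniform bound is seen along a single direction.

\begin{theorem}\label{criterion}
Let $\nu$ be of the form (\ref{law}), and let $\alpha>0$. The following conditions are equivalent:
\begin{enumerate}[(i)]
\item $C_\nu(r)=O(r^\alpha)$ as $r\downarrow0$;
\item for every $h\in\T$, $D_\nu(\eps h)=o(|\eps|^\alpha)$ as $\eps\to0$;
\item for every $h\in\A$, $D_\nu(\eps h)=O(\eps^\alpha)$ as $\eps\downarrow0$.
\end{enumerate}
In particular, if $C_\nu(r)=O(r)$, then
\begin{equation}\label{derivative}
\frac{d}{d\eps}\phi(\nu^{\eps h})\Big|_{\eps=0}=\langle b,h\rangle\qquad\text{for all }h\in\T.
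\end{equation}
Otherwise, there exists $h\in\A$ with $\liminf_{\eps\downarrow0}\eps^{-1}(\phi(\nu^{\eps h})-\phi(\nu))=-\infty$.
\end{theorem}
\begin{pf}
Assume that $C_\nu(r)\leq Kr^\alpha$ for small $r$. Let $h\in\T$, let $k$ be simple, and put $Y=X+\eps h$. The process $Y-\eps k(Y)$ generates the same filtration as $Y$, and their drifts differ by a process adapted to this filtration. Their filtering errors are thus equal. By Theorem~\ref{capacity},
$$D_\nu(\eps h)=D_\nu\big(\eps(h-k(Y))\big)\leq C_\nu\big(|\eps|\,\|h-k(Y)\|\big).$$
By Lemma~\ref{convergence}(i), $\|k(Y)-k\|\to0$ as $\eps\to0$. Therefore $\limsup|\eps|^{-\alpha}D_\nu(\eps h)\leq K\|h-k\|^\alpha$, and (ii) follows by density. Clearly (ii) implies (iii).

Assume now that (i) fails. We simulate a sequence of codes on disjoint events. At step $j\geq1$, positive numbers $\gamma_1,\dots,\gamma_{j-1}$ having been chosen, set $\tau_j=2^{-j}\min(1,\gamma_1,\dots,\gamma_{j-1})$. Pick $\eps_j\in(0,1/j)$ with $\tau_jC_\nu(\eps_j)>j\eps_j^\alpha$. Proposition~\ref{simulation} provides $s_j$, which we take smaller than the previous ones, and $E_j,\xi_j,\ell_j$, with $\nu(E_j)=\tau_j$ and $\E_\nu[|\ell_j|_H^2|E_j]\leq2\eps_j^2$, such that $Y_j=X+\ell_j$ satisfies
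\begin{equation}\label{hump}
\nu(A)\,I_A(\xi_j;Y_j|Y_j^{s_j})>j\eps_j^\alpha
\end{equation}
for $A=E_j$. By Lemma~\ref{fannes}, we can choose $\gamma_j\in(0,\tau_j)$ such that (\ref{hump}) holds for every event $A\subset E_j$ with $\nu(E_j\setminus A)\leq\gamma_j$. This completes step $j$.

The events $A_j=E_j\setminus\bigcup_{i>j}E_i$ are disjoint, and $A_j\in\cB_{s_j/2}$. They satisfy (\ref{hump}), since $\sum_{i>j}\tau_i\leq\gamma_j$. As $\ell_j$ vanishes on $[0,s_j/2]$, the process
$$h=\sum_{j\geq1}\eps_j^{-1}1_{A_j}\ell_j$$
is adapted, and $\|h\|^2\leq2\sum_j\tau_j\leq2$. On $A_j$ we have $X+\eps_jh=Y_j$. Lemma~\ref{duncan} yields $D_\nu(\eps_jh)>j\eps_j^\alpha$. By (\ref{centering}), (iii) fails for $h-\E_\nu h$.

The last assertions follow from the case $\alpha=1$ and (\ref{expansion}).
\end{pf}

\begin{rem}
The criterion is the same for other Lagrangians. Assume that $\nu_0$ has a second moment. Let $\mathcal L(x,v)$ be $C^2$, with bounded second derivatives and $\lambda\,\mathrm{Id}\leq\partial_v^2\mathcal L\leq\lambda'\,\mathrm{Id}$, where $\lambda>0$. With $Y=X+\eps h$ and $u=v+\eps\dot h$, the action of $\nu^{\eps h}$ is $\E\int_0^1\mathcal L(Y_t,\hat u_t)dt$. Subtract it from $\E\int_0^1\mathcal L(Y_t,u_t)dt$, which is differentiable in $\eps$. By \textsc{Taylor}'s formula at $\hat u$, the difference lies between $\lambda D_\nu(\eps h)$ and $\lambda'D_\nu(\eps h)$. This action is therefore differentiable at $0$ along every $h\in\T$ if and only if $C_\nu(r)=O(r)$.
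\end{rem}

\section{Regularity of the drift and critical laws with a cusp}\label{S6}

\begin{proposition}\label{drift}
Let $\nu$ be of the form (\ref{law}), and let $0<\alpha\leq2$. If some version of the drift satisfies
\begin{equation}\label{modulus}
\E_\nu\int_0^1|v_t(X+k)-v_t(X)|^2dt\leq K'\|k\|^\alpha
\end{equation}
for a constant $K'$ and all simple $k$, then $C_\nu(r)=O(r^\alpha)$. Conversely, if $v$ is bounded and $C_\nu(r)=O(r^\alpha)$, then (\ref{modulus}) holds.
\end{proposition}
\begin{pf}
Let $Y$ be the output of a code. Its filtering error is at most the error of the estimator $v_t(Y)$. By (\ref{codeloss}) and \textsc{Jensen}'s inequality,
$$I(\cc)\leq\sum_mp_m\big(K'\|k^m\|^\alpha+\|k^m\|^2\big)\leq K'\|\cc\|^\alpha+\|\cc\|^2.$$

Conversely, let $|v|\leq K$, and let $k$ be simple. Consider the code which sends $0$ or $k$ with equal probabilities. Let $J\leq C_\nu(\|k\|)$ be its information, $\bar\nu=(\nu+\nu^k)/2$ its output law, and $w$ the drift of $\bar\nu$. By (\ref{codeloss}),
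$$4J=\E_\nu\int_0^1|v_t-w_t|^2dt+\E_\nu\int_0^1|v_t+\dot k_t-w_t(X+k)|^2dt.$$
Project $w_t$ on the ball of radius $K$, and let $\bar b$ be the primitive of the resulting process. Then
$$\|b-\bar b\|\leq2\sqrt J,\qquad\|b-\bar b(X+k)\|\leq2\sqrt J+\|k\|.$$
Also $2J=\cH(\nu|\bar\nu)+\cH(\nu^k|\bar\nu)$. Entropy dominates the squared \textsc{Hellinger} distance, so $\int(\sqrt{d\nu}-\sqrt{d\nu^k})^2\leq4J$. Since $|b-\bar b|_H\leq2K$, it follows that
$$\|(b-\bar b)(X+k)\|\leq\|b-\bar b\|+4K\sqrt J.$$
Adding these bounds,
\begin{equation}\label{twopoint}
\|b(X+k)-b\|\leq4(1+K)\sqrt{C_\nu(\|k\|)}+\|k\|.
\end{equation}
This gives (\ref{modulus}) for small $\|k\|$. The bound on $v$ gives it for the other values.
\end{pf}

We call the drift $\beta$-\textsc{H\"older}, where $0<\beta\leq1$, if $|v_t(\omega)-v_t(\omega')|\leq K\|\omega-\omega'\|_W^\beta$ for all $t,\omega,\omega'$. Uniform continuity is likewise understood in $\omega$, uniformly in $t$. Since $\|k\|_W\leq|k|_H$, a $\beta$-\textsc{H\"older} drift satisfies (\ref{modulus}) with $\alpha=2\beta$. Theorem~\ref{criterion} gives the following.

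\begin{corollary}\label{holder}
If a law $\nu$ of the form (\ref{law}) has a $\beta$-\textsc{H\"older} drift, then $D_\nu(\eps h)=o(|\eps|^{2\beta})$ for every $h\in\T$. In particular, (\ref{derivative}) holds when $\beta\geq1/2$.
\end{corollary}

For $\beta<1$, this rate cannot be improved, even for critical laws and bounded variations.

\begin{theorem}\label{cusp}
Let $d\geq1$.
\begin{enumerate}[(i)]
\item For $0<\beta<1$, there is a critical law $\nu$ with a bounded $\beta$-\textsc{H\"older} drift and the following property. For every nonnegative $\psi(\eps)=o(|\eps|^{2\beta})$, there is $h\in\A$ with $|\dot h|\leq8$ such that
\begin{equation}\label{descent}
\phi(\nu^{\eps h})\leq\phi(\nu)-\psi(\eps)\qquad\text{for all sufficiently small }\eps\neq0.
\end{equation}
\item For every nonnegative $\psi(\eps)=o(1)$, there are a critical law $\nu$ with a bounded uniformly continuous drift, and $h\in\A$ with $|\dot h|\leq8$, such that (\ref{descent}) holds.
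\end{enumerate}
In particular, the exponent $1/2$ in Corollary~\ref{holder} is optimal.
\end{theorem}
\begin{pf}
We take $d=1$ and $X_0=0$. In higher dimension, add independent Brownian coordinates.

\textit{Step 1: the law.} For a summable sequence $a_n\geq0$, let $f(x)=\sum_{n\geq0}a_n\sin(2^nx)$, and let $F$ be a primitive of $f$. Both are $2\pi$-periodic. With $(P_t)$ the Brownian semigroup, set
$$v_t=\frac{P_{1/2-t}(fe^F)}{P_{1/2-t}(e^F)}(X_t)\quad(t\leq1/2),\qquad v_t=f(X_{1/2})\quad(t\geq1/2).$$
This drift is bounded by $\sum_na_n$, and it defines $\nu$ by \textsc{Girsanov}'s theorem. The denominator is bounded below, and $P_t$ preserves moduli of continuity. Hence $v$ is uniformly continuous, and it is $\beta$-\textsc{H\"older} if $f$ is.

On $[0,1/2]$, the drift is $\partial_x\log P_{1/2-t}e^F(X_t)$. So on $\cB_{1/2}$ the density $d\nu/d\mu$ is proportional to $e^{F(X_{1/2})}$, and \textsc{Bayes}' formula gives $v_t=\E_\nu[f(X_{1/2})|\cB_t]$ for all $t$. Thus $\nu$ is critical, and $\langle b,h\rangle=\E_\nu[f(X_{1/2})h_1]=0$ for all $h\in\T$.

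\textit{Step 2: the variation.} Take $s=1/4$ in (\ref{tsirelson}), with $M$ a positive function of $X_{1/8}$ to be chosen below. Let $\ell$ be continuous, equal to $g$ on $[0,1/4]$, and affine on $[1/4,1/2]$ and on $[1/2,1]$, with $\ell_{1/2}=\theta_0$ and $\ell_1=0$. Then $\ell\in\T$ and $|\dot\ell|\leq4$. Set $h=\ell-\E_\nu\ell$. We claim that, for $0<|\eps|\leq1$,
\begin{equation}\label{lower}
D_\nu(\eps h)\geq c\,\mu(|\eps|M\geq6)^2\,a^*(\eps)^2,\qquad a^*(\eps)=\sup\{a_n:2^n|\eps|\geq4\},
\end{equation}
where $c>0$ does not depend on $\eps$.

The drift $u=v+\eps\dot\ell$ of $Y=X+\eps\ell$ is bounded by $K=4+\sum_na_n$. Under
$$Q=\exp\Big(-\int_0^1u\,dB-\frac12\int_0^1u^2dt\Big)\nu,$$
the process $Y$ is a $(\cB_t)$-Brownian motion. In particular $Q=\mu$ on $\cB_{1/8}$. By the \textsc{Cauchy-Schwarz} inequality,
\begin{equation}\label{cs}
(\E_Q|u_t-\hat u_t|)^2\leq e^{K^2}\,\E_\nu|u_t-\hat u_t|^2,
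\end{equation}
where $\hat u$ is the projection under $\nu$. For $t>1/2$, $\hat u_t$ is a function of $Y$, while
$$u_t=G(Y_{1/2},\theta_0),\qquad G(y,\theta)=f(y-\eps\theta)-2\eps\theta.$$

Let $A=\{|\eps|M\geq6\}$. Under $Q$, the increments of $Y$ after $1/4$ are independent of $\cB_{1/4}$. By Lemma~\ref{hiding}, the conditional density of $\theta_0$ given the whole path $Y$ is at least $1/2$ on $A$. Given $\cB_{1/8}$, the law of $Y_{1/2}$ modulo $2\pi$ has a density bounded below by an absolute constant $c_0>0$. With the triangle inequality, these facts give
\begin{align*}
\E_Q|u_t-\hat u_t|&\geq\frac14\E_Q\Big[1_A\int_0^1\!\!\int_0^1|G(Y_{1/2},\theta)-G(Y_{1/2},\theta')|\,d\theta\,d\theta'\Big]\\
&\geq\frac{c_0}{4}\mu(A)\int_0^1\!\!\int_0^1\!\!\int_0^{2\pi}|G(y,\theta)-G(y,\theta')|\,dy\,d\theta\,d\theta'.
\end{align*}
Testing against $e^{-i2^ny}$, and writing $\lambda=2^n\eps$, the integral in $y$ is at least
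$$\pi a_n|e^{i\lambda\theta}-e^{i\lambda\theta'}|\geq\pi a_n\big(1-\cos\lambda(\theta-\theta')\big).$$
The mean of the cosine is $|\int_0^1e^{i\lambda\theta}d\theta|^2\leq4/\lambda^2$, which is at most $1/4$ if $|\lambda|\geq4$. Integrating (\ref{cs}) over $(1/2,1)$ and using (\ref{centering}), we obtain (\ref{lower}).

\textit{Step 3: the parameters.} Given a positive function $\chi(\eps)\to0$, choose $\eps_j\downarrow0$ such that $\chi(\eps)\leq2^{-j-1}$ for $0<|\eps|\leq\eps_j$, $j\geq1$. Let $M$ take the value $6/\eps_j$ with $\mu$-probability $2^{-j}$. If $\eps_{j+1}<|\eps|\leq\eps_j$, then $\mu(|\eps|M\geq6)\geq2^{-j-1}\geq\chi(\eps)$. By (\ref{expansion}) and (\ref{lower}), for small $\eps\neq0$,
$$\phi(\nu^{\eps h})\leq\phi(\nu)+32\eps^2-c\,\chi(\eps)^2a^*(\eps)^2.$$

For (i), take $a_n=2^{-\beta n}$. Then $f$ is a $\beta$-\textsc{H\"older} \textsc{Weierstrass} function, and $a^*(\eps)\geq(|\eps|/8)^\beta$. The choice $\chi^4=(\psi+32\eps^2)|\eps|^{-2\beta}$ gives (\ref{descent}).

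For (ii), take $\chi^5=\psi+32\eps^2$. Choose increasing integers $n_j$ with $2^{n_j}\eps_j\geq4$. Set $a_{n_j}=2^{-j}$, and $a_n=0$ for the other indices. Then $a^*\geq\chi$ near $0$, and (\ref{descent}) follows since $c\chi^4\geq\chi^5$ there.
\end{pf}

\begin{example}(One dimensional diffusions.)
Let $d=1$, $X_0=0$ and $v_t=f(X_t)$, where $f$ is bounded, \textsc{Borel} and compactly supported. Then (\ref{derivative}) holds if and only if $f$ lies in the \textsc{Besov} space $B^{1/2}_{2,\infty}(\R)$, that is,
\begin{equation}\label{besov}
\int_\R|f(x+y)-f(x)|^2dx=O(|y|)\quad\text{as }y\to0.
\end{equation}
By Theorem~\ref{criterion} and Proposition~\ref{drift}, it is enough to show that (\ref{besov}) is equivalent to (\ref{modulus}) with $\alpha=1$. Below, $K$ denotes constants depending only on $f$.

Fix a deterministic $e\in H_{0,0}$ which vanishes near $0$ and equals $1$ on $[1/3,2/3]$. On this time interval, the density of $X_t$ is bounded below on compact sets (see \cite{Ar}). For $k=ye$ and $|y|\leq1$, the left side of (\ref{modulus}) is thus at least a positive constant times that of (\ref{besov}). This proves one implication.

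Conversely, assume (\ref{besov}), and let $k$ be simple with $0<r=\|k\|\leq1$. Replacing $k$ by $\Pi_1k$ changes it with probability at most $r^2$. So we may assume $|k|_H\leq1$ and $\|k\|\leq r$. A mollification $f_r$ of $f$ at scale $r$ satisfies $\int|f-f_r|^2\leq Kr$ and $\int|f_r'|^2\leq K/r$. For $\sigma\in[0,1]$, let $L^x$ be the local time at $x$ of $Z=X+\sigma k$. The \textsc{It\^o-Tanaka} formula, applied to $e^{-|Z_t-x|}$ and to $k_t^2e^{-|Z_t-x|}$, gives $\E_\nu L^x_1\leq K$ and
$$\E_\nu\int_0^1k_t^2\,dL_t^x\leq\E_\nu\int_0^1\Big(2|k_t\dot k_t|+k_t^2\big(|v_t|+|\dot k_t|+\tfrac12\big)\Big)dt\leq Kr^2.$$
By the occupation times formula, uniformly in $\sigma$,
$$\E_\nu\int_0^1|f-f_r|^2(Z_t)\,dt\leq Kr,\qquad\E_\nu\int_0^1k_t^2|f_r'(Z_t)|^2dt\leq Kr.$$
Use the first bound for $\sigma=0$ and $\sigma=1$. The second one controls $f_r(X_t+k_t)-f_r(X_t)=\int_0^1k_tf_r'(X_t+\sigma k_t)d\sigma$. Together they give (\ref{modulus}).

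For instance, (\ref{derivative}) holds for the discontinuous drift $f=1_{[0,1]}$. In this case (\ref{twopoint}), with $k=ye$, shows that $C_\nu(r)$ is exactly of order $r$. By Theorem~\ref{capacity}, the map $h\mapsto\phi(\nu^h)$ on $\T$ is then \textsc{G\^ateaux} differentiable at $0$, but not \textsc{Fr\'echet} differentiable.
\end{example}

\end{document}
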